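# SHARP ORACLE COMPLEXITY WITHOUT LIPSCHITZ-TYPE CONSTANTS FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS OF BOUNDED SLOPE IN CAT(−1) SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finitely many pseudomonotone equilibrium problems with a common solution on a bounded closed convex subset of a complete CAT(−1) space. The bifunctions are convex and lower semicontinuous in the second variable and have bounded slope on the diagonal. Neither a Lipschitz-type condition nor continuity in the first variable is assumed. We give a self-adaptive parallel method with averaging of golden ratio type and no extragradient step. For fixed $\delta>0$, it reaches a point that has gap at most $\varepsilon$, or lies within distance $\delta$ of every solution, after
$$O\big(\varepsilon^{-2-\pi^2/(2\delta^2)}/\log(1/\varepsilon)\big)$$
iterations. An iteration uses one value of the first variable, and solves convex subproblems and a scalar equation exactly. When $\delta$ is less than half the diameter bound, this order is optimal among all randomized methods on hyperbolic spaces of large dimension, whereas in Euclidean spaces no dimension-free bound exists. The proof rests on a parabolic comparison principle. It also shows, with a sharp exponent, that Lipschitz convex functions on such sets are uniformly quasiconvex above their minimum.

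2020 Mathematics Subject Classification. 47J25; 53C23; 90C33; 90C60.

Key words and phrases. equilibrium problem; Hadamard spaces; negative curvature; golden ratio; self-adaptive method; oracle complexity.

## 1. Introduction

Let $\mathcal H$ be a Hadamard space, let $\Gamma\subset\mathcal H$ be nonempty, closed and convex, and let $\Upsilon_1,\dots,\Upsilon_m:\Gamma\times\Gamma\to\mathbb R$ vanish on the diagonal. We are concerned with the system of equilibrium problems
$$\text{find } x\in\Gamma \text{ such that } \Upsilon_i(x,y)\ge 0\quad\forall\,y\in\Gamma,\ i=1,\dots,m. \tag{1}$$
Its solution set $\Omega$ is the zero set of the gap function
$$\mathcal G(x)=\max_{i}\ \sup_{y\in\Gamma}\big(-\Upsilon_i(x,y)\big).$$
For one pseudomonotone bifunction, the standard tool is the extragradient method of Tran *et al.* [20], which Khatibzadeh and Mohebbi [14] carried over to Hadamard spaces:
$$\begin{cases} v_t=\arg\min_{y\in\Gamma}\{\Upsilon(u_t,y)+\frac1{2\mu_t}d^2(u_t,y)\},\\[2pt] w_{t+1}=\arg\min_{y\in\Gamma}\{\Upsilon(v_t,y)+\frac1{2\mu_t}d^2(u_t,y)\},\end{cases} \tag{2}$$
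with $u_{t+1}=w_{t+1}$. The admissible step sizes depend on the constants in a Lipschitz-type condition, (B3) below. Aremu *et al.* [3] chose the step sizes adaptively. Abass [1] added a parallel selection and the averaging step of Malitsky's golden ratio algorithm [16], as follows.

**Algorithm 1.1** ([1], in outline). Fix $\varphi>1$.

**Step 1:** Put $u_t=\frac{\varphi-1}{\varphi}w_t\oplus\frac1\varphi u_{t-1}$.

**Step 2:** Apply (2) to each $\Upsilon_i$, and let $w_{t+1}$ be the result farthest from $u_t$.

**Step 3:** Update $\mu_t$ from the observed values of the bifunctions.

Such rules remove the Lipschitz-type constants from the input, but the condition remains a hypothesis. Line searches replace it by continuity assumptions [13, 20]. Complexity bounds such as those of [11] depend on Lipschitz or Hölder constants. Methods with a single subproblem, such as [19], require a form of paramonotonicity.

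We ask what can be *guaranteed* independently of all such constants. Without control of the continuity in the first variable, the gap may be large arbitrarily near a solution. So, as in bisection, we accept a point that has gap at most $\varepsilon$ or lies within $\delta$ of the solutions. In Hilbert space even this cannot be achieved in a bounded number of steps. We show that in negative curvature it can, and we determine the cost.

Assume that $\mathcal H$ is CAT(−1), that $\operatorname{diam}\Gamma\le D$ and that $\Omega\ne\emptyset$. Assume that each $\Upsilon_i$ is pseudomonotone, is convex and lower semicontinuous in its second variable, and satisfies $\Upsilon_i(x,y)\ge-G\,d(x,y)$. An *evaluation* at $x$ reveals the functions $\Upsilon_i(x,\cdot)$; thus (2) needs two evaluations per iteration. Our contributions are the following.

(1) We give a self-adaptive parallel method with one evaluation per iteration. Either it converges strongly to the unique solution or its gaps tend to zero. For positive values of its parameter, and bifunctions that are $\Delta$-upper semicontinuous in the first variable, it $\Delta$-converges to a solution (Theorem 3.4).

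(2) With the parameter equal to zero and $D,G,\delta$ fixed, it meets the above criterion after $O(\varepsilon^{-2-\pi^2/(2\delta^2)}/\log(1/\varepsilon))$ evaluations (Theorem 3.5).

(3) For $\delta<D/2$, no randomized method improves this order on hyperbolic spaces of large dimension. In Euclidean spaces no dimension-free bound exists (Theorem 4.3).

(4) Every Lipschitz convex function on $\Gamma$ is uniformly quasiconvex above its minimum. On chords of length $R$ the sharp exponent is $1+\pi^2/R^2$ (Corollary 3.6 and Example 4.1). Hence, for one bifunction that is uniformly Lipschitz in its second variable and upper semicontinuous in its first, on a compact $\Gamma$, the second line of (2) can be deleted if suitable diminishing steps are used (Corollary 3.7).

Curvature is known to restrict convexity. The usual linearizations on a Hadamard manifold are affine only in the flat case [15], and there are obstructions to convex interpolation on hyperbolic space [10]. In [9, 10, 21], negative curvature makes convex minimization with a subgradient oracle harder. Here the oracle returns a convex function, and negative curvature helps. Després and Pischke [12] study pseudomonotone problems in Hadamard spaces under an assumption of strong quasiconvexity; we derive a weaker property of this kind from the geometry. To our knowledge, the comparison principle of Lemma 3.2 and the bounds above are new.

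Section 2 collects the tools. Section 3 contains the method, its analysis and some consequences. Section 4 gives the examples that prove optimality.

## 2. Preliminaries

A geodesic space is CAT(−1) if its triangles are no thicker than their comparison triangles in the hyperbolic plane $\mathbb H^2$. A complete CAT(−1) space is a Hadamard space. Examples include real hyperbolic spaces of finite or infinite dimension, complete $\mathbb R$-trees, and Hadamard manifolds of sectional curvature at most $-1$; see [4, 6]. We write $[x,y]$ for the geodesic segment and $\alpha x\oplus(1-\alpha)y$ for its point at distance $\alpha\,d(x,y)$ from $y$. A bounded sequence $\Delta$*-converges* to $x$ if, for every subsequence $\{x_{t_k}\}$, the point $x$ is the unique minimizer of $\limsup_k d(\cdot,x_{t_k})$.

In Sections 2 and 3, $\mathcal H$ is a complete CAT(−1) space and $\Gamma$ is a nonempty closed convex subset of diameter at most $D$. A curvature bound $-\kappa<0$ reduces to this case on multiplying the metric by $\sqrt\kappa$.

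We use the following conditions on a bifunction $\Upsilon$ with $\Upsilon(x,x)=0$.

(B1) Each $\Upsilon(x,\cdot)$ is convex and lower semicontinuous.

(B2) Each $\Upsilon(\cdot,y)$ is $\Delta$-upper semicontinuous.

(B3) For some $g_1,g_2>0$ and all $x,y,z$, we have $\Upsilon(x,y)+\Upsilon(y,z)\ge\Upsilon(x,z)-g_1d^2(x,y)-g_2d^2(y,z)$.

(B4) $\Upsilon$ is pseudomonotone: $\Upsilon(x,y)\ge0$ implies $\Upsilon(y,x)\le0$.

(B5) $\Upsilon$ has bounded slope: $\Upsilon(x,y)\ge-G\,d(x,y)$ for all $x,y$.

Conditions (B1)–(B4) are those of [1]. Our upper bounds never use (B3). For a variational inequality in Hilbert space, (B5) holds whenever the operator is bounded on $\Gamma$.

**Definition 2.1.** The set of *dual solutions* of (1) is
$$\Omega_d=\{p\in\Gamma:\ \Upsilon_i(x,p)\le0\ \text{ for all } x\in\Gamma \text{ and all } i\}.$$
A point $x\in\Gamma$ is an $(\varepsilon,\delta)$*-solution* if $\mathcal G(x)\le\varepsilon$, or if $d(x,p)\le\delta$ for every $p\in\Omega_d$.

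Under (B4) we have $\Omega\subset\Omega_d$.

**Lemma 2.2** ([4]). *Let $f:\Gamma\to\mathbb R$ be convex and lower semicontinuous.*

(1) *The metric is jointly convex, each $d^2(u,\cdot)$ is convex, and $f$ attains its minimum on $\Gamma$.*

(2) *For $c>0$ and $u\in\Gamma$, the function $f+c\,d^2(u,\cdot)$ has a unique minimizer $z$, and*
$$f(y)+c\,d^2(u,y)\ge f(z)+c\,d^2(u,z)+c\,d^2(z,y)\qquad\forall\,y\in\Gamma.$$

(3) *Every sequence in $\Gamma$ has a subsequence that $\Delta$-converges to a point of $\Gamma$.*

For such an $f$ and $\lambda>0$, the Pasch–Hausdorff envelope is
$$f_\lambda(x)=\min_{z\in\Gamma}\{f(z)+\lambda d(x,z)\}. \tag{3}$$

**Lemma 2.3.** *The function $f_\lambda$ is convex and $\lambda$-Lipschitz, $f_\lambda\le f$, and $f_\lambda(x)$ is continuous in $(x,\lambda)$. If $z$ attains the minimum in (3) and $y\in[x,z]$, then $f_\lambda(y)=f_\lambda(x)-\lambda d(x,y)$.*

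*Proof.* Convexity follows from the joint convexity of $d$. The other claims in the first sentence are immediate from (3) and the boundedness of $\Gamma$. Finally, $f_\lambda(y)\le f(z)+\lambda d(y,z)=f_\lambda(x)-\lambda d(x,y)$, and the Lipschitz bound gives equality. □

Negative curvature enters only through the next known fact (compare [2]).

**Lemma 2.4.** *Let $C\subset\mathcal H$ be nonempty, closed and convex. If $d(x_-,x_+)=2\tau$ and $x$ is the midpoint of $[x_-,x_+]$, then*
$$2\cosh\tau\,\sinh d(x,C)\le\sinh d(x_-,C)+\sinh d(x_+,C).$$

*Proof.* Let $z_\pm$ be the points of $C$ nearest to $x_\pm$. By Reshetnyak's majorization theorem [18], there is a convex, possibly degenerate, quadrilateral $\bar x_-\bar x_+\bar z_+\bar z_-$ in $\mathbb H^2$ with a 1-Lipschitz map into $\mathcal H$ that takes its sides isometrically onto those of $x_-x_+z_+z_-$. Let $\bar x$ be the midpoint of $[\bar x_-,\bar x_+]$ and let $\bar C=[\bar z_-,\bar z_+]$. Then $d(x,C)\le d(\bar x,\bar C)$ and $d(\bar x_\pm,\bar C)\le d(x_\pm,C)$.

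We may assume $\bar x\notin\bar C$. Choose a half-plane that contains $\bar C$ and has the same distance from $\bar x$. In the hyperboloid model, the hyperbolic sine of the signed distance to its boundary is a linear form $\Lambda$. We have $\Lambda(\bar x)=\sinh d(\bar x,\bar C)$ and $\Lambda(\bar x_\pm)\le\sinh d(\bar x_\pm,\bar C)$. Now apply $\Lambda$ to the identity $\bar x_-+\bar x_+=2(\cosh\tau)\bar x$. □

**Lemma 2.5.** *If $y\in[u,p]$, $c\ge0$ and $d^2(w,y)\le d^2(u,y)-c$, then $d^2(w,p)\le d^2(u,p)-c$.*

*Proof.* Square the inequality $d(w,p)\le d(w,y)+d(y,p)$, and use $d(w,y)\le d(u,y)$ in the mixed term. □

## 3. Main results

Throughout this section, each $\Upsilon_i$ satisfies (B1) and (B5), and $\Omega_d\neq\emptyset$. Given $R,b>0$ and a continuous function $\omega$, put
$$a(\lambda)=\frac{Rb}{2(R+4)}\exp\Big(-\int_b^\lambda\omega(\tau)^2\Big(1+\frac b\tau\Big)\frac{d\tau}{\tau}\Big),\qquad\lambda\ge b. \tag{4}$$

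**Algorithm 3.1.** *Self-adaptive parallel method without extragradient step.*

**Initialization:** Choose $\nu\in[0,1]$ and $u_1\in\Gamma$. Put $r_1=D$.

**Step 1:** Compute the numbers $\min_{y\in\Gamma}\Upsilon_i(u_t,y)$ in parallel. Choose an index $i_t$ giving the smallest one, and put $f=\Upsilon_{i_t}(u_t,\cdot)$. If $\mathcal G(u_t)=-\min f=0$, stop: $u_t\in\Omega$.

**Step 2:** Put
$$G_t=\sup_{y\ne u_t}\frac{-f(y)}{d(u_t,y)},\qquad b=\frac{\mathcal G(u_t)}{2D},\qquad\chi_t=\frac b{G_t},\qquad R=(1-\chi_t)r_t.$$
For $\lambda\in[b,G_t]$, put
$$\theta(\lambda)=\max\{\nu,\sqrt{\lambda/G_t}\},\qquad\omega(\lambda)=\frac{\pi/2+\theta(\lambda)}{R},$$
and define $a(\lambda)$ by (4).

**Step 3:** Let $\lambda_t$ be the smallest root in $[b,G_t]$ of
$$f_\lambda(u_t)=-\frac{a(\lambda)\cos\theta(\lambda)}{\omega(\lambda)}, \tag{5}$$
and choose $v_t\in\arg\min_{y\in\Gamma}\{f(y)+\lambda_td(u_t,y)\}$.

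**Step 4:** With $a,\theta,\omega$ evaluated at $\lambda_t$, put
$$\ell_t=\frac{a}{3G_t\omega},\qquad\beta_t=\frac{a(1-\cos\theta)}{\lambda_t\omega},\qquad\varphi_t=\frac{d(u_t,v_t)}{d(u_t,v_t)-\ell_t},$$
$$u_{t+1}=\frac{\varphi_t-1}{\varphi_t}v_t\oplus\frac1{\varphi_t}u_t,\qquad r_{t+1}=\sqrt{r_t^2-\ell_t\beta_t}.$$

The method uses $D$ and the curvature bound, but no global constant of the bifunctions. We assume below that it does not stop.

The next lemma is the core of the paper. Informally, $F(s,\lambda)=f_\lambda(\gamma(s))$ satisfies
$$F_{ss}\ge\lambda\tanh(F_\lambda)\,(1-F_s^2/\lambda^2)$$
along every unit speed geodesic $\gamma$. To leading order this is a heat inequality with time $\log\lambda$, which is why an eigenvalue of $-d^2/ds^2$ appears in our exponents. The proof uses touching by test functions, as in the theory of viscosity solutions [8].

**Lemma 3.2.** *Let $f:\Gamma\to\mathbb R$ be convex and lower semicontinuous, with $\min f=-2Db<0$. Let $\gamma:[0,R]\to\Gamma$, $R>0$, be a unit speed geodesic with $f(\gamma(R))\le0$. Let $\omega:[b,\bar\lambda]\to(0,\pi/R]$ be continuous and nondecreasing, define $a$ by (4), and put*
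$$W(s,\lambda)=-a(\lambda)\,\frac{\sin(\omega(\lambda)(R-s))}{\omega(\lambda)}.$$
*If $f_\lambda(\gamma(0))\le W(0,\lambda)$ for all $\lambda\in[b,\bar\lambda]$, then*
$$f_\lambda(\gamma(s))\le W(s,\lambda)\qquad\text{on }[0,R]\times[b,\bar\lambda]. \tag{6}$$

*Proof.* Inequality (6) holds on three sides of the rectangle. For $s=0$ it is assumed. For $s=R$ we have $f_\lambda(\gamma(R))\le0=W(R,\lambda)$. For $\lambda=b$ we have $f_b\le\min f+bD=-bD\le W(s,b)$, since $a(b)\le b$ and $R\le D$.

Fix $\iota>0$ and put $\tilde f=f+\iota\,d^2(\gamma(0),\cdot)$, so that $f_\lambda\le\tilde f_\lambda\le f_\lambda+\iota D^2$. We show that the maximum of $\tilde f_\lambda(\gamma(s))-W(s,\lambda)$ is attained on one of the three sides. Then (6) follows as $\iota\to0$.

By Lemma 2.2(2), the function $\tilde f+\lambda d(\gamma(s),\cdot)$ has a unique minimizer $z(s,\lambda)$. This function depends continuously on $(s,\lambda)$ in the supremum norm, so the quadratic growth in Lemma 2.2(2) makes $z$ continuous. Hence $T(s,\lambda)=d(\gamma(s),z(s,\lambda))$ is continuous.

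Suppose the maximum is attained at $(s_0,\lambda)$ with $0<s_0<R$ and $\lambda>b$. Write
$$\omega=\omega(\lambda),\quad\xi=\frac{a(\lambda)}\lambda,\quad\zeta=\frac b\lambda,\quad\vartheta=\omega\cdot(R-s_0)\in(0,\pi),\quad T_0=(1+\zeta)\,\xi\omega\sin\vartheta>0.$$

*Variation of $\lambda$.* For $b\le\mu<\lambda$,
$$(\lambda-\mu)T(s_0,\mu)\ge\tilde f_\lambda(\gamma(s_0))-\tilde f_\mu(\gamma(s_0))\ge W(s_0,\lambda)-W(s_0,\mu)\ge\big(a(\mu)-a(\lambda)\big)\frac{\sin\vartheta}{\omega}.$$
The first inequality comes from testing (3) with $z(s_0,\mu)$, and the second from maximality. The third holds because $\omega(\mu)\le\omega$ and $(\sin x)/x$ decreases on $(0,\pi]$. Divide by $\lambda-\mu$ and let $\mu\uparrow\lambda$. Since $-a'(\lambda)=(1+\zeta)\xi\omega^2$, we obtain $T(s_0,\lambda)\ge T_0$.

*Variation of $s$.* Fix $0<T_1<T_0$ and put
$$g=T_1+\frac{\tilde f_\lambda-\tilde f_\lambda(\gamma(s_0))}{\lambda},\qquad C=\{x\in\Gamma:\ g(x)\le0\}.$$
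The function $g$ is convex and 1-Lipschitz. For $s$ near $s_0$ we have $0<g(\gamma(s))<T(s,\lambda)$. By Lemma 2.3, $g$ decreases at unit rate along $[\gamma(s),z(s,\lambda)]$. Hence $C$ is nonempty and, for $s$ near $s_0$,
$$d(\gamma(s),C)=g(\gamma(s))\le\phi(s):=T_1+\frac{W(s,\lambda)-W(s_0,\lambda)}{\lambda}.$$
The inequality comes from maximality, and it is an equality at $s_0$. For small $\tau$, Lemma 2.4 gives
$$\sinh\phi(s_0-\tau)+\sinh\phi(s_0+\tau)\ge2\cosh\tau\,\sinh T_1.$$
Comparing the terms of order $\tau^2$, we get $\phi''(s_0)\ge(1-\phi'(s_0)^2)\tanh T_1$. Here $\phi'(s_0)=\xi\cos\vartheta$ and $\phi''(s_0)=T_0/(1+\zeta)$. Let $T_1\uparrow T_0$ and use $\xi<1$ and $\tanh T_0\ge T_0(1-T_0^2/3)$. This yields
$$\frac1{1+\zeta}\ge1-\xi^2-\frac{T_0^2}3. \tag{7}$$
Now $T_0\le2\pi\xi/R$, and (4) gives $\xi\le\zeta R/(2(R+4))$. Therefore
$$\xi^2+T_0^2/3\le\xi^2(1+4/R)^2\le\zeta^2/4.$$
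Since $0<\zeta<1$, we have $1/(1+\zeta)\le1-\zeta/2<1-\zeta^2/4$. This contradicts (7). □

Put
$$k_\nu=\Big(\frac\pi2+\nu\Big)^2,\qquad c(r)=\frac{r^2}{32(r+8)}\,e^{-75/r^2}.$$
The function $c$ is increasing.

**Lemma 3.3.** *Algorithm 3.1 is well defined, $0<\chi_t\le\frac12$, and*
$$\beta_t\ge\ell_t\ge c(r_t)\,\chi_t^{\,1+k_\nu/r_t^2}. \tag{8}$$
*For every $p\in\Omega_d$ and every $t$, we have $d(u_t,p)\le r_t$. If $\nu>0$, then also*
$$d^2(u_{t+1},p)\le d^2(u_t,p)+\Big(1+\frac2{1-\cos\nu}\Big)\ell_t\beta_t. \tag{9}$$

*Proof.* Suppose $0<r_t\le D$, and drop the index $t$ from $u,v,r,\chi,\ell,\beta$.

*The steps are defined.* Since $0<\mathcal G(u)\le G_tD$ and $G_t\le G$, we have $0<\chi\le\frac12$. On $[b,G_t]$ we have $0<\theta\le1$ and $a/\omega\le bR/\pi$. At $\lambda=b$ the left side of (5) is at most $-bD$, so it is smaller than the right side. At $\lambda=G_t$ it equals $0$, so it is larger. Thus $\lambda_t$ exists, and
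$$f_\lambda(u)\le-\frac{a(\lambda)\cos\theta(\lambda)}{\omega(\lambda)}\qquad\text{for } b\le\lambda\le\lambda_t. \tag{10}$$
From now on $a,\theta,\omega$ are evaluated at $\lambda=\lambda_t$, unless an argument is shown. We have
$$\frac{a\cos\theta}\omega=-f_\lambda(u)\le-f(v)\le G_t\,d(u,v).$$
Since $\cos\theta>\frac13$, it follows that $\ell<d(u,v)$. So $u_{t+1}$ is the point of $[u,v]$ at distance $\ell$ from $u$. From $1-\cos\theta\ge\theta^2/3\ge\lambda/(3G_t)$ we get $\beta\ge\ell$. From $a/\omega\le bR/\pi$ we get $\beta\le r$ and $2\ell\le\chi r=r-R$. Hence $r_{t+1}$ is defined, and
$$r_{t+1}\ge r-\ell\beta/r\ge r-\ell\ge R+\ell>0. \tag{11}$$

*The step length.* For $\tau\in[b,G_t]$ we have both $R^2\omega(\tau)^2\le k_\nu+(\pi+1)\sqrt{\tau/G_t}$ and $R^2\omega(\tau)^2\le6.7$. So the integral in (4) is at most
$$\frac{k_\nu\log(1/\chi)+15}{R^2}\le\frac{k_\nu\log(1/\chi)+75}{r^2}.$$
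Here we used $(1-\chi)^{-2}\le1+6\chi\le4$, $k_\nu\le 6.7$ and $\chi\log(1/\chi)\le1/e$. Since $3\omega\le8/R$,
$$\ell\ge\frac{R^2}{16(R+4)}\,e^{-75/r^2}\chi^{1+k_\nu/r^2}.$$
As $R\ge r/2$, this proves (8).

*The distance to a dual solution.* By Lemma 2.3, $f_\lambda(u_{t+1})=f_\lambda(u)-\lambda\ell$. For every $y\in\Gamma$,
$$\frac{f_\lambda(y)}\lambda+\frac{d^2(u,y)}{2\ell}\ge\frac{f_\lambda(u)}\lambda-d(u,y)+\frac{d^2(u,y)}{2\ell}\ge\frac{f_\lambda(u)}\lambda-\frac\ell2,$$
with equality at $y=u_{t+1}$. Lemma 2.2(2) therefore gives
$$d^2(u_{t+1},y)\le d^2(u,y)+\ell^2+\frac{2\ell}\lambda\big(f_\lambda(y)-f_\lambda(u)\big)\qquad\forall\,y\in\Gamma. \tag{12}$$

Let $p\in\Omega_d$ and assume $d(u,p)\le r$, which holds for $t=1$. If $d(u,p)<R$, then $d(u_{t+1},p)\le R+\ell\le r_{t+1}$ by (11).

Otherwise, let $\gamma:[0,R]\to\Gamma$ be the initial part of $[u,p]$. Since $f(u)=0$ and $f(p)\le0$, convexity gives $f(\gamma(R))\le0$. By (10), Lemma 3.2 applies with $\bar\lambda=\lambda_t$. At $y=\gamma(\theta/\omega)$ it gives
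$$f_\lambda(y)\le-a/\omega=f_\lambda(u)-\lambda\beta.$$
By (12) and $\ell\le\beta$, we get $d^2(u_{t+1},y)\le d^2(u,y)-\ell\beta$. Lemma 2.5 now yields
$$d^2(u_{t+1},p)\le d^2(u,p)-\ell\beta\le r_{t+1}^2.$$
This completes the induction.

Finally, let $\nu>0$. We have $f_\lambda(p)\le0$ and
$$-\frac{f_\lambda(u)}\lambda=\frac{\beta\cos\theta}{1-\cos\theta}\le\frac\beta{1-\cos\nu}.$$
Thus (12) with $y=p$ gives (9). □

**Theorem 3.4.** *Suppose that each $\Upsilon_i$ satisfies (B1) and (B5) and that $\Omega_d\ne\emptyset$. Let $\{u_t\}$ be generated by Algorithm 3.1.*

(i) *Either $\Omega_d$ is a single point and $\{u_t\}$ converges strongly to it, or $\mathcal G(u_t)\to0$.*

(ii) *If in addition $\nu>0$, $\Omega\neq\emptyset$, and each $\Upsilon_i$ satisfies (B2) and (B4), then $\{u_t\}$ $\Delta$-converges to a point of $\Omega$.*

*Proof.* The sequence $\{r_t\}$ decreases to some $r_\infty\ge0$, and
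$$\sum_t\ell_t^2\le\sum_t\ell_t\beta_t\le D^2.$$
If $r_\infty=0$, Lemma 3.3 gives the first alternative in (i). It also gives (ii), since then $\emptyset\neq\Omega\subset\Omega_d$.

Let $r_\infty>0$. By (8), $\ell_t\ge c(r_\infty)\chi_t^{1+k_\nu/r_\infty^2}$. Hence $\chi_t\to0$ and $\mathcal G(u_t)\le2DG\chi_t\to0$. This proves (i).

Under the hypotheses of (ii), inequality (9) shows that $\rho(p)=\lim_td(u_t,p)$ exists for each $p\in\Omega$. If a subsequence $\{u_{t_j}\}$ $\Delta$-converges to $p$, then (B2) gives
$$\Upsilon_i(p,y)\ge\limsup_j\Upsilon_i(u_{t_j},y)\ge-\lim_j\mathcal G(u_{t_j})=0,$$
so $p\in\Omega$. Two distinct such limits $p,p'$ would satisfy both $\rho(p)<\rho(p')$ and $\rho(p')<\rho(p)$. So there is only one, say $p$. By Lemma 2.2(3), every subsequence has a further subsequence that $\Delta$-converges to $p$. Hence, along every subsequence, $\limsup d(u_t,y)>\rho(p)$ for all $y\ne p$. This is $\Delta$-convergence to $p$. □

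**Theorem 3.5.** *Suppose that each $\Upsilon_i$ satisfies (B1) and (B5) and that $\Omega_d\ne\emptyset$. Let $\delta>0$, $0<\varepsilon<DG$ and $E=2DG/\varepsilon$. If none of the iterates $u_1,\dots,u_N$ of Algorithm 3.1 is an $(\varepsilon,\delta)$-solution, then*
$$N\le1+\frac{D^4}{4c(\delta)^2}\cdot\frac{E^{\,2+(\pi+2\nu)^2/(2\delta^2)}}{\log E}. \tag{13}$$
*In particular, for $\nu=0$ and fixed $D,G,\delta$, the method reaches an $(\varepsilon,\delta)$-solution after $O(\varepsilon^{-2-\pi^2/(2\delta^2)}/\log(1/\varepsilon))$ evaluations.*

*Proof.* For $t\le N$ we have $\mathcal G(u_t)>\varepsilon$ and, by Lemma 3.3, $r_t>\delta$. Thus $\chi_t\ge1/E$. Put $\Psi(x)=E^{2k_\nu/x}$, which is convex and decreasing for $x>0$. By (8),
$$r_t^2-r_{t+1}^2\ge\ell_t^2\ge\frac{c(\delta)^2}{E^2\,\Psi(r_t^2)}.$$
Convexity gives
$$\Psi(r_{t+1}^2)-\Psi(r_t^2)\ge\frac{2k_\nu\log E}{r_t^4}\,\Psi(r_t^2)\,(r_t^2-r_{t+1}^2)\ge\frac{4c(\delta)^2\log E}{D^4E^2}.$$
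Sum over $t<N$ and use $\Psi(r_N^2)\le E^{2k_\nu/\delta^2}$. □

The bound depends neither on $m$ nor on the space, and the method does not use $\varepsilon$ or $\delta$. The proof shows that the computable test "$\mathcal G(u_t)\le\varepsilon$ or $r_t\le\delta$" is passed within the same bound. Under the curvature bound $-\kappa$, the exponent for $\nu=0$ becomes $2+\pi^2/(2\kappa\delta^2)$.

We now draw some consequences. For $R>0$ and $0\le\chi\le\frac12$, put
$$\eta(R,\chi)=\frac{GR^2}{2\pi(R+4)}\,e^{-\pi^2/R^2}\,\chi^{1+\pi^2/R^2}.$$
This quantity is nondecreasing in each variable.

**Corollary 3.6.** *Let $f:\Gamma\to\mathbb R$ be convex and $G$-Lipschitz. Let $x,y\in\Gamma$, $R=d(x,y)>0$ and $M=\max\{f(x),f(y)\}$. Then*
$$f\big(\tfrac12x\oplus\tfrac12y\big)\le M-\eta\Big(R,\frac{M-\min f}{2DG}\Big). \tag{14}$$
*In particular, if $f$ is constant on a nontrivial segment, then that segment consists of minimizers.*

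*Proof.* We may assume $M=0$ and $\min f=-2Db<0$. Then $b\le G/2$. Apply Lemma 3.2 to $[x,y]$ with $\omega\equiv\pi/R$ and $\bar\lambda=G$. Its hypothesis holds because $W(0,\lambda)=0$. Since $f_G=f$, the value at the midpoint is at most $-a(G)R/\pi$. The integral in (4) is at most $(\pi/R)^2(\log(G/b)+1)$, and (14) follows. □

The next result concerns Algorithm 1.1 with the extragradient step deleted and the step sizes prescribed. It needs one proximal subproblem per iteration and no scalar equation.

**Corollary 3.7.** *Let $m=1$ and $\Omega_d\ne\emptyset$, and let each $\Upsilon(x,\cdot)$ be convex and $G$-Lipschitz. Fix $\varphi>1$, put $\alpha=1-1/\varphi$, and iterate*
$$v_t=\arg\min_{y\in\Gamma}\Big\{\Upsilon(u_t,y)+\frac1{2\mu_t}d^2(u_t,y)\Big\},\qquad u_{t+1}=\alpha v_t\oplus(1-\alpha)u_t.$$

(i) *Let $p\in\Omega_d$, $\delta>0$, $0<\varepsilon<DG$, $\eta=\eta(\delta,\varepsilon/(2DG))$ and $\mu_t=\eta/G^2$. Then $\mathcal G(u_t)\le\varepsilon$ or $d(u_t,p)\le\delta$ for some $t\le1+G^2D^2/(\alpha\eta^2)$.*

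(ii) *Let $\Gamma$ be compact, let (B2) and (B4) hold, and let $\Omega\ne\emptyset$. If $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$, then $\{u_t\}$ converges to a point of $\Omega$.*

*Proof.* Lemma 2.2 and the bound $-2\mu_t\Upsilon(u_t,v_t)-d^2(u_t,v_t)\le G^2\mu_t^2$ give
$$d^2(u_{t+1},y)\le d^2(u_t,y)+\alpha\big(2\mu_t\Upsilon(u_t,y)+G^2\mu_t^2\big)\qquad\forall\,y\in\Gamma. \tag{15}$$
With $p,\delta,\varepsilon,\eta$ as in (i), suppose that $\mathcal G(u_t)>\varepsilon$, $d(u_t,p)>\delta$ and $\mu_t\le\eta/G^2$. By Corollary 3.6, the midpoint $y$ of $[u_t,p]$ satisfies $\Upsilon(u_t,y)\le-\eta$. Then (15) and Lemma 2.5 give
$$d^2(u_{t+1},p)\le d^2(u_t,p)-\alpha\mu_t\eta. \tag{16}$$
Summation proves (i).

For (ii), inequality (15) shows that $d(u_t,p)$ converges for each $p\in\Omega$. Fix such a $p$. If the limit is zero, we are done. Otherwise $\liminf\mathcal G(u_t)=0$. Indeed, if not, (16) would hold for some $\eta>0$ and all large $t$, contradicting $\sum\mu_t=\infty$. By compactness and (B2), a subsequence converges to some $\bar u\in\Omega$. Since $d(u_t,\bar u)$ converges, $u_t\to\bar u$. □

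Part (ii) fails on the Euclidean unit disc. Take $\Upsilon(x,y)=\langle Jx,y-x\rangle$, where $J$ is a quarter turn. The only solution is $0$, yet $\|u_t\|$ increases if $u_1\ne0$ is small enough.

Best responses are a natural source of bifunctions that are discontinuous in the first variable.

**Corollary 3.8.** *Let $Y$ be any set and let $L:\Gamma\times Y\to\mathbb R$ be convex and $G$-Lipschitz in its first variable. Suppose that each $L(x,\cdot)$ attains its maximum at some $y(x)$. For fixed $\delta>0$, after $O(\varepsilon^{-2-\pi^2/(2\delta^2)}/\log(1/\varepsilon))$ best responses, one can find $u\in\Gamma$ such that either*
$$\max_{y}L(u,y)-\min_xL(x,y(u))\le\varepsilon,$$
*or $u$ is within $\delta$ of every minimizer of $\max_yL(\cdot,y)$.*

*Proof.* Put $\Upsilon(x,z)=L(z,y(x))-L(x,y(x))$. Minimizers of $\max_yL(\cdot,y)$ exist and are dual solutions. The displayed difference is $\mathcal G(u)$. Apply Theorem 3.5 with $\nu=0$. □

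## 4. Examples

The examples in this section are analytic. They show that the exponent in (14) and the order in Theorem 3.5 cannot be improved. We use the model
$$\mathbb H^n=\Big\{y\in\mathbb R^{n+1}:\ y_0^2-\sum_{k\ge1}y_k^2=1,\ y_0>0\Big\},\qquad\cosh d(x,y)=x_0y_0-\sum_{k\ge1}x_ky_k,$$
with origin $o=(1,0,\dots,0)$.

**Example 4.1.** Let $\Gamma\subset\mathbb H^n$ be the closed ball of radius $R$ about $o$. Put
$$q=\frac{\pi^2}{4R^2},\qquad K=\cosh R,\qquad\psi=\cos\big(\sqrt q\,d(o,\cdot)\big).$$
Fix an index $k$, a sign $\sigma_k$, and $0\le\tau\le\frac12\tanh(R/2)$. Put
$$\Lambda(y)=\sigma_ky_k-\tau y_0,\qquad C=\Gamma\cap\{\Lambda\ge0\},\qquad P=\Lambda^{q/(1+q)}\,\psi^{1/(1+q)}.$$

The function $P$ is concave on the convex set $C$. Indeed, at distance $\rho$ from $o$, the Hessian of $\psi$ has the eigenvalues $-q\psi$ and $-\sqrt q\sin(\sqrt q\rho)\coth\rho$. The second is at most $-q\psi$, because $\coth\rho\ge1/\rho$ and $\tan x\ge x$. Along unit speed geodesics we therefore have $\psi''\le-q\psi$, while $\Lambda''=\Lambda$. In the interior of $C$,
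$$\frac{P''}P=\frac{q}{1+q}\frac{\Lambda''}\Lambda+\frac1{1+q}\frac{\psi''}\psi-\frac{q}{(1+q)^2}\Big(\frac{\Lambda'}\Lambda-\frac{\psi'}\psi\Big)^2\le0.$$
Concavity on $C$ follows by continuity.

For $\epsilon_0>0$, the function
$$h(y)=\min_{z\in C}\{d(y,z)-\epsilon_0P(z)\}$$
is thus convex and 1-Lipschitz on $\Gamma$. With $\eta_0=\epsilon_0(K\epsilon_0)^q$ and $c_R=\frac12\min\{1,\sinh(R/2)\}$, it satisfies
$$h\le0\ \text{ on } C,\qquad\min h\le-c_R\epsilon_0,\qquad h(y)\ge\tau/K-\eta_0\ \text{ if }\sigma_ky_k\le0. \tag{17}$$
The first claim is clear. For the second, use the point at distance $R/2$ from $o$ on the $k$-th axis with $\sigma_ky_k>0$, where both $\Lambda$ and $\psi$ are at least $c_R$. For the third, the coordinate $y_k$ is $K$-Lipschitz on $\Gamma$, so $d(y,z)\ge(\Lambda(z)+\tau)/K$. Moreover, $\Lambda/K-\epsilon_0\Lambda^{q/(1+q)}$ is nonnegative when $\Lambda\ge(K\epsilon_0)^{1+q}$, and is at least $-\eta_0$ otherwise.

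Now take $n=2$, $k=1$, $\tau=0$, and let $x,y$ be the ends of the diameter lying in $\{y_1=0\}$. By (17), $-\eta_0\le h\le0$ on $[x,y]$. So, as $\epsilon_0\to0$, the drop at the midpoint is $O(\epsilon_0^{1+q})$, while $M-\min h\ge c_R\epsilon_0/2$. Since $q=\pi^2/d^2(x,y)$, the exponent in (14) is sharp for every chord length.

**Example 4.2.** Let $\Gamma$ be a closed ball in $\mathbb H^n$ or $\mathbb R^n$, and let $p\in\Gamma$. Let $h_1,\dots,h_n$ be convex and 1-Lipschitz with $h_k(p)<0$, and put $h_{n+1}=d(\cdot,p)$.

Let $\Phi$ be the convolution of the maximum function on $\mathbb R^{n+1}$ with a smooth even probability density supported in $[-1,1]^{n+1}$. Then $\Phi$ is smooth and convex, $\Phi\ge\max$, and its partial derivatives are nonnegative with sum one. Wherever one coordinate exceeds all the others by more than $2$, $\Phi$ equals that coordinate. For $A\ge1$, put
$$H(x)=\big(A^{n+1-k}h_k(x)\big)_{k=1}^{n+1},\qquad Z(x)=\sum_kA^{n+1-k}\partial_k\Phi(H(x)),\qquad w_k(x)=\frac{A^{n+1-k}\partial_k\Phi(H(x))}{Z(x)},$$
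$$\Upsilon^A(x,y)=\sum_kw_k(x)\big(h_k(y)-h_k(x)\big).$$

The weights $w_k$ are Lipschitz and nonnegative, and they sum to one. So (B1), (B2) and (B5) hold, with $G=1$. Condition (B3) holds with constants depending on $A$, because
$$\Upsilon^A(x,z)-\Upsilon^A(x,y)-\Upsilon^A(y,z)=\sum_k\big(w_k(x)-w_k(y)\big)\big(h_k(z)-h_k(y)\big).$$
Convexity of $\Phi$ gives
$$Z(x)\,\Upsilon^A(x,y)\le\Phi(H(y))-\Phi(H(x)),$$
which implies (B4).

For large $A$ we have $\Phi(H(p))=0$ and $\Upsilon^A(p,\cdot)=d(\cdot,p)$. For $x\ne p$ we have $\Phi(H(x))\ge d(x,p)>0$, and hence $\Upsilon^A(x,p)<0$. Thus $\Omega=\Omega_d=\{p\}$.

Finally, fix $x$ such that $h_k(x)>0$ for some $k\le n$, and let $k(x)$ be the least such index. For all sufficiently large $A$, the coordinate of $H(x)$ with this index exceeds the others by more than $2$. Then
$$\Upsilon^A(x,\cdot)=h_{k(x)}-h_{k(x)}(x). \tag{18}$$

In the next theorem, a *method* knows $\Gamma,G,\varepsilon,\delta$. It makes at most $N$ evaluations, chosen adaptively and possibly at random, and returns a point of $\Gamma$. Its other computations are unrestricted. Call it *successful* if it returns an $(\varepsilon,\delta)$-solution with probability at least $2/3$ for every single bifunction that satisfies (B1)–(B5) and has a unique solution. The constants in (B3) are not prescribed. The idea of hiding the solution behind one sign per coordinate goes back to Nemirovski and Yudin [17]; see [7] for random signs.

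**Theorem 4.3.** *Fix $D,G>0$ and $0<\delta<D/2$. There is $c_0>0$ with the following properties.*

(i) *For every sufficiently small $\varepsilon>0$, there are $n$ and a ball $\Gamma\subset\mathbb H^n$ of diameter at most $D$ on which every successful method has*
$$N\ge c_0\,\frac{\varepsilon^{-2-\pi^2/(2\delta^2)}}{\log(1/\varepsilon)}.$$

(ii) *For every $n$ and every $0<\varepsilon\le GD/4$, every successful method on a ball of diameter $D$ in $\mathbb R^n$ has $N+1\ge c_0n$.*

*Proof.* By scaling the bifunctions we may assume $G=1$.

(i) Put $\varkappa=1/\log(1/\varepsilon)$ and $R=\delta+\varkappa$. For small $\varepsilon$ we have $2R\le D$ and $\varkappa\le\frac12$. In Example 4.1, take
$$\epsilon_0=\frac\varepsilon{c_R},\qquad n=\Big\lfloor\Big(\frac{\tanh R}{3K\eta_0}\Big)^2\Big\rfloor,\qquad\tau=\frac{\tanh R}{\sqrt n}.$$
Then $\tau\ge3K\eta_0$, and $\tau\le\frac12\tanh(R/2)$ for small $\varepsilon$. Since $\pi^2/(4\delta^2)-q=O(\varkappa)$, there is $c_1>0$, independent of $\varepsilon$, with
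$$n\ge c_1\,\varepsilon^{-2-\pi^2/(2\delta^2)}. \tag{19}$$

For $\sigma\in\{\pm1\}^n$, let $p=(\cosh R,\ \sigma\sinh R/\sqrt n)$. Let $h_k=h-\eta_0$, where $h$ is the function of Example 4.1 for the index $k$ and the sign $\sigma_k$. Thus $h_k$ depends on $\sigma$ only through $\sigma_k$. Each of the forms $\Lambda$ vanishes at $p$, so (17) gives
$$h_k(p)<0,\qquad\min h_k\le-\varepsilon,\qquad h_k(y)>0\ \text{ if }\sigma_ky_k\le0. \tag{20}$$

Suppose that a method has $20(N+1)\le\varkappa n$. We may assume that it makes exactly $N$ evaluations. Draw $\sigma$ uniformly at random. First run the method against the idealized oracle that answers by the right side of (18) when $k(x)$ exists, and by $0$ otherwise. Let $x^1,\dots,x^N$ be the queries and let $x=x^{N+1}$ be the output.

Extend $\sigma$ to an infinite sequence of independent signs, and put $x^j_k=0$ for $k>n$. Put $J_0=0$, and let $J_j$ be the least $k>J_{j-1}$ with $\sigma_kx^j_k\le0$. By (20), the answer at $x^j$ is determined by $x^j$ and the first $J_j$ signs. By induction, $x^{j+1}$ is determined by these signs and the method's random seed.

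Each newly examined sign ends the search for $J_j$ with conditional probability at least $\frac12$. Hence $\mathbb E J_{N+1}\le2(N+1)$, and Markov's inequality gives $J_{N+1}\le\varkappa n$ with probability at least $\frac9{10}$. Given the seed and the first $J_N$ signs, the later signs are independent and uniform. So $\sum_{k>J_N}\sigma_kx_k\le0$ with probability at least $\frac12$. The two events occur together with probability at least $\frac25$.

On their intersection, $k(x^j)$ exists for every $j\le N+1$. The idealized answer at $x$ has minimum less than $-\varepsilon$, by (20). Moreover, the Cauchy–Schwarz inequality gives
$$\cosh d(x,p)\ge x_0\cosh R-\sqrt{\varkappa}\,\sinh R\,\sqrt{x_0^2-1}\ge\sqrt{\cosh^2R-\varkappa\sinh^2R}.$$
Since $\sinh R\ge e^\varkappa\sinh\delta$, it follows that
$$\sinh^2d(x,p)\ge(1-\varkappa)e^{2\varkappa}\sinh^2\delta>\sinh^2\delta.$$

Now use the bifunctions $\Upsilon^A$ of Example 4.2. For each outcome in the intersection and all large $A$, identity (18) holds at $x^1,\dots,x^{N+1}$. The run on $\Upsilon^A$ then coincides with the idealized run, and its output satisfies $\mathcal G(x)>\varepsilon$ and $d(x,p)>\delta$. By Fatou's lemma, the failure probability exceeds $\frac13$ for all large $A$. For such an $A$, it exceeds $\frac13$ for some fixed $\sigma$.

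A successful method must therefore have $20(N+1)>\varkappa n$. Together with (19), this proves (i).

(ii) Let $\Gamma$ be the ball of radius $R=D/2$ about $0$. Fix $\varkappa\in(0,1)$ with $(1-\varkappa)R^2>\delta^2$. Put
$$p=\frac{R\sigma}{\sqrt n},\qquad h_k(y)=\frac R{2\sqrt n}-\sigma_ky_k.$$
Then (20) holds. Repeat the argument of (i), with the distance estimate
$$\|x-p\|^2\ge\|x\|^2-2\sqrt\varkappa\,R\|x\|+R^2\ge(1-\varkappa)R^2>\delta^2.$$
Again $20(N+1)>\varkappa n$. □

## 5. Conclusion

For solvable pseudomonotone equilibrium problems satisfying (B1) and (B5) on bounded convex subsets of complete CAT(−1) spaces, curvature can take the place of the Lipschitz-type condition and of the extragradient step. For fixed $D,G$ and $\delta<D/2$, the worst-case number of evaluations needed for an $(\varepsilon,\delta)$-solution, over all such spaces, is
$$\Theta\big(\varepsilon^{-2-\pi^2/(2\delta^2)}/\log(1/\varepsilon)\big).$$
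Over Euclidean spaces the same quantity is infinite.

We have counted evaluations only, and have not bounded the arithmetic cost of the subproblems in Algorithm 3.1. Spaces containing flat planes, such as the positive definite matrices of order at least two, are not covered. Our lower bound uses pseudomonotone bifunctions, and we do not know whether the exponent is smaller for monotone ones.
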